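# The Sample Complexity of Testing Tail Weight via Hazard Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution is light-tailed if its hazard rate is non-decreasing. It is $(\alpha,\rho)$-heavy-tailed if its hazard rate falls at rate $\alpha$ on an interval of probability $\rho$. Aliakbarpour, Biswas, Ravichandran and Rubinfeld distinguished the two cases with $\tilde O(\alpha^{-3}\rho^{-6})$ samples, for monotone densities bounded by a constant $\beta$ whose quantile function satisfies two Lipschitz conditions. We show that neither smoothness nor monotonicity is needed: with only the density bound, the sample complexity at error probability $\delta$ is $\Theta(\beta^4\alpha^{-2}\rho^{-5}\log(1/\delta))$. In the original smooth model, we prove upper and lower bounds that match up to an absolute constant in $\alpha$, $\rho$, $\beta$, $\delta$ and both Lipschitz constants, away from the boundary of the parameter range. One algorithm attains these bounds while knowing only $\delta$. For non-monotone densities, not knowing the parameters costs a factor $\log\log(1/\rho)$, and this is unavoidable.

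## 1 Introduction

Distribution testing asks how many samples it takes to separate the distributions that have a property from those that clearly violate it. On a continuous domain the answer depends on what is assumed about the distribution, so one also wants to know which assumptions matter. We study both questions for the weight of the tail.

**"Heavy-tailed" distributions.** The hazard rate of a distribution with density $f$ and CDF $F$ is $f/(1-F)$. It is constant for the exponential distribution, and a decreasing hazard rate is a standard sign of a heavier tail. Aliakbarpour, Biswas, Ravichandran and Rubinfeld [ABRR23] made this into a testing problem.

**Definition 1.1** (informal, from [ABRR23]). A distribution is *light-tailed* if its hazard rate never decreases. It is *$(\alpha,\rho)$-heavy-tailed* if the hazard rate has slope below $-\alpha$ throughout an interval of mass at least $\rho$.

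**Our setting.** The tester receives independent samples. In [ABRR23], the density is non-increasing and at most $\beta$, and the first two derivatives of $F^{-1}$ are Lipschitz with constants $B_1$ and $B_2$. The scale-free forms of these parameters are
$$a=\alpha/\beta^2,\qquad b_1=\beta B_1,\qquad b_2=\beta B_2 .$$
The main theorem of [ABRR23] gives a tester with success probability $9/10$ whose sample size has order
$$\max\Big\{\frac{\beta^3B_1}{\alpha\rho^2},k\Big\}\,k^2\log k\,\sqrt{\sqrt{B_1}+1},\qquad k=\max\Big\{\Theta\Big(\frac{b_1(2b_1+b_2)}{a\rho^2}\Big),\frac4\rho\Big\}. \tag{1}$$
That paper has no lower bound in this model, and it asks whether the smoothness assumption is necessary.

**Our contributions.** We replace (1) by the optimal bound.

**Theorem 1.2** (informal). *In the model of [ABRR23], the sample complexity at error probability $\delta$ is*
$$\Theta\Big(\frac{1}{a^2\sigma^2w^3}\log\frac{\sigma}{w\delta}\Big),\qquad \sigma=\max\Big\{\rho,\frac1{b_1},\frac1{\sqrt{b_2}}\Big\},\quad w=\max\Big\{\rho,\frac{a\sigma}{b_2}\Big\}.$$
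*The constants $B_1,B_2$ may be infinite, and the algorithm needs to know only $\delta$.*

Up to constants, $\sigma$ is the smallest tail mass at which the hazard rate can begin a decline of the required kind, and $w$ is the smallest mass that this decline can occupy. The table shows three special cases, for constant $\delta$, small $\alpha$ and $\rho\le 1/2$.

| Assumptions | [ABRR23] | This paper |
|---|---|---|
| $\beta$ fixed; $B_1,B_2$ large constants | $\tilde O(\alpha^{-3}\rho^{-6})$ | $\Theta(\alpha^{-2}w^{-3}\log(1/w))$, $w\asymp\max\{\rho,\alpha\}$ |
| $\beta$ fixed; $B_1$ a large constant; $B_2=\infty$ | none | $\Theta(\alpha^{-2}\rho^{-3}\log(1/\rho))$ |
| only $f\le\beta$, monotone or not | none | $\Theta(\beta^4\alpha^{-2}\rho^{-5})$ |

The improvement holds for all parameter values. Indeed, $k^3=\Omega(b_1^2(b_1+b_2)^2a^{-2}\rho^{-5})$, so even the last row is smaller than (1) by a factor $\Omega(b_1^2(b_1+b_2)^2\log k)$.

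**Our approach.** Like [ABRR23], we cut the sorted sample into buckets of equal weight. Their test estimates derivatives of $F^{-1}$, and smoothness controls the approximation error. We instead compare sums of normalized spacings in two nearby buckets. The logarithm of their ratio equals a difference of log hazard rates plus a noise term whose law does not depend on $f$. There is no approximation error to control.

When $\rho$ is unknown, many bucket sizes must be tried, and a union bound over them costs $\log\log(1/\rho)$. We avoid this cost by using a first sample to discard places where the hazard rate appears to rise. Wherever the hazard rate is roughly flat, the density falls. So if many places survive ahead of the heavy interval, a monotone density must be small on that interval. A slope of $-\alpha$ is then a larger relative change, and the stronger signal pays for the additional tests.

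**Summary of our contributions:**

- A parameter-free, near-linear-time tester for the model of [ABRR23] (Theorem 4.1), with a matching lower bound (Theorem 5.1).
- An optimal tester that assumes only a bounded density (Theorem 4.2).
- A proof that, without monotonicity, unknown parameters cost a factor $\log\log(1/\rho)$ (Theorems 4.2 and 5.2).

**Related work.** Normalized spacings are the classical tool for testing monotone hazard rates [PP67, BD69]. Gijbels and Heckman [GH04] localized these tests, and [HV05, GJ13] give other asymptotic tests.

The closest statistical work is by Dümbgen and Walther [DW08]. Their multiscale spacings test has a guaranteed finite-sample level for failure rates. Our treatment of light-tailed inputs uses the same comparison with the exponential as their Proposition 5.1. Their power and optimality theorems are asymptotic and concern increases of a *density*. They include the logarithmic cost of searching for a location, and are the analogue of the second row of our table. They do not address the position in the tail, which produces the exponent $5$ and the parameter $\sigma$ here.

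Screening hypotheses on a split sample (e.g. [ZSR18]) and spending no error probability on discarded hypotheses [TR21] are known devices. The new step is to bound the number of survivors by the fall of the density. Our lower bounds use Ingster's mixture method [Ing93], and iterated-logarithm costs of adaptation go back to Spokoiny [Spo96]. Finally, [ADK15, CDGR16] test monotone hazard rate on finite domains in total variation distance, which is a different alternative.

## 2 Preliminaries

**Notation.** All distributions have a density $f$ on $[0,\infty)$. We write $\bar F=1-F$, and $H=f/\bar F$ on $\{\bar F>0\}$. The letters $C,c$ and the symbols $O,\Omega,\Theta$ refer to absolute constants. Throughout, $0<\delta\le1/3$.

We sort samples starting from the tail, $Z_1>\dots>Z_n$, and put $U_i=\bar F(Z_i)$. The numbers $-\log U_i$ form a sorted sample from the standard exponential distribution. By Rényi's representation [Rén53], the variables
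$$E_i:=i\log\frac{U_{i+1}}{U_i}=i\int_{Z_{i+1}}^{Z_i}H(x)\,dx,\qquad 1\le i<n, \tag{2}$$
are independent standard exponentials.

**Defining "heavy-tailed."** The next two definitions are those of [ABRR23].

**Definition 2.1.** A distribution is *light-tailed* if $H$ is non-decreasing. For $\alpha>0$ and $0<\rho<1$, it is *$(\alpha,\rho)$-heavy-tailed* if $H$ is differentiable with $H'<-\alpha$ on some interval $[x_0,x_1]$ of mass at least $\rho$.

**Defining "well-behaved" distributions.**

**Definition 2.2.** A density is *well-behaved* if it is differentiable, non-increasing and at most $\beta$, and the function $L=(F^{-1})'=1/(f\circ F^{-1})$ satisfies the following: on $[0,1-\zeta]$, $L$ is $B_1$-Lipschitz and $L'$ is $B_2$-Lipschitz.

We allow $B_i=\infty$, which removes the corresponding condition. We assume $0<\zeta\le\rho/4$; the tester of [ABRR23] requires $\zeta\le1/(2k)\le\rho/8$. We also assume $b_1,b_2\ge1$, since increasing $B_i$ only enlarges the class. Multiplying the samples by $\beta$ changes $(\beta,\alpha,B_1,B_2)$ into $(1,a,b_1,b_2)$, so proofs may take $\beta=1$.

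**Problem statement.** Within a given class of densities, a tester must output LIGHT on light-tailed inputs and HEAVY on $(\alpha,\rho)$-heavy-tailed inputs, each with probability at least $1-\delta$.

## 3 A Proxy for the Decline of the Hazard Rate

This section defines the buckets, the quantity they measure, and the test statistic. Its lemmas are proved in Appendix A.

### 3.1 Defining a Bucketing Scheme

*Bucket* $(m,j)$ is the interval $[Z_{(j+1)m},Z_{jm}]$. Define
$$T_{m,j}=\sum_{i=jm}^{(j+1)m-1}i\,(Z_i-Z_{i+1}),\qquad \Gamma_{m,j}=\sum_{i=jm}^{(j+1)m-1}E_i,\qquad H_{m,j}=\frac{\Gamma_{m,j}}{T_{m,j}}.$$
Only $T_{m,j}$ is observed. By (2), $H_{m,j}$ is a weighted average of $H$ over the bucket.

A *window* is a pair $(m,j)$ with $m\in\{1,2,4,\dots\}$, $j\ge3$ and $(j+3)m\le n$. It covers buckets $j+2$, $j+1$ and $j$, from left to right. Windows with the same $j$ and different $m$ have disjoint interiors, because $j+3\le2j$.

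Call a window *regular* if $\Gamma_{m,j+1}\ge m/2$. In that case (2) gives
$$\log\frac{U_{(j+2)m}}{U_{(j+1)m}}\ \ge\ \frac{\Gamma_{m,j+1}}{(j+2)m}\ \ge\ \frac1{2(j+2)}. \tag{3}$$

### 3.2 Derivation of Proxy Quantity

Our proxy is the decline of $\log H$ per unit of probability mass:
$$S(x):=-\frac{d\log H}{dF}(x)=-\frac{H'(x)\bar F(x)}{f(x)^2}.$$

**Definition 3.1.** Let $0<v\le s/4$ and $0<\Delta\le1$. An *$(s,v,\Delta)$-ramp at $x_0$* is an interval $[x_0,x_0']$ of mass $v$, with $\bar F(x_0)=s$, on which $H$ is positive and differentiable and $S\ge\Delta/v$.

Either contiguity or smoothness is enough to produce a ramp. In both lemmas, $s=\bar F(x_0)$ and $\kappa=\beta/f(x_0)\ge1$.

**Lemma 3.2** (ramp from contiguity). *Let $f\le\beta$ be $(\alpha,\rho)$-heavy-tailed on $[x_0,x_1]$. Then $s\ge\rho$ and $as\rho\kappa^2\le1$, and there is an $(s,\ \rho/4,\ as\rho\kappa^2/8)$-ramp at $x_0$.*

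**Lemma 3.3** (ramp from smoothness). *Let $f$ be well-behaved, with $H'(x_0)\le-\alpha$ and $s\ge2\zeta$.*

1. *We have $s\ge1/b_1$, $s\ge1/(3\sqrt{b_2})$ and $a\le b_1^2$.*
2. *If $s<1/3$, then $a\le b_2$ and $a^2s^2\kappa^2\le2b_2$.*
3. *If $b_2<\infty$, there is an $(s,v,\Delta)$-ramp at $x_0$ with $v=\frac s{80}\min\{1,a/b_2\}$ and $\Delta=\frac16\min\{1,asv\kappa^2\}$.*

### 3.3 Test Statistic in Terms of Order Statistics

The statistic of a window compares its two outer buckets:
$$\hat S(m,j):=\log\frac{T_{m,j}}{T_{m,j+2}}=\tilde S(m,j)+\xi(m,j),$$
where
$$\tilde S(m,j)=\log\frac{H_{m,j+2}}{H_{m,j}},\qquad \xi(m,j)=\log\frac{\Gamma_{m,j}}{\Gamma_{m,j+2}}.$$

**Lemma 3.4** (noise). *For every density and every window, $\xi$ is symmetric and $\Pr[\xi\ge2\sqrt u+u]\le e^{-mu}$ for all $u>0$. In particular, $\Pr[\xi\ge t]\le e^{-mt^2/9}$ for $0<t\le3$. The window fails to be regular with probability at most $e^{-m/8}$.*

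**Lemma 3.5** (signal). *Almost surely, every window satisfies the following.*

1. *If $f$ is light-tailed, then $\tilde S\le0$.*
2. *If the window is regular and lies in an $(s,v,\Delta)$-ramp, then $\tilde S\ge\frac{3s\Delta}{8v(j+2)}$.*
3. *If the window is regular and $f$ is non-increasing, then $\log\frac{f(Z_{(j+3)m})}{f(Z_{jm})}\ge\tilde S+\frac1{4j}$.*

## 4 Main Result

With $\sigma$ and $w$ as in Theorem 1.2, define
$$N=\begin{cases}\dfrac1{a^2\sigma^2w^3}\log\dfrac{\sigma}{w\delta}&\text{if }a\sigma^2\le1,\\[2mm] \log(1/\delta)&\text{if }a\sigma^2>1.\end{cases}$$
In the first case $a\le\sigma^{-2}\le b_2$, so $w\le\sigma$ and the logarithm is at least $1$.

**Theorem 4.1.** *Algorithm 1 uses $2n$ samples and $O(n\log n)$ arithmetic operations. For every $n$, it outputs LIGHT with probability at least $1-\delta$ on every light-tailed distribution. If $n\ge CN$, it outputs HEAVY with probability at least $1-\delta$ on every well-behaved $(\alpha,\rho)$-heavy-tailed distribution.*

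> **Algorithm 1** (input: $n$ and $\delta$)
>
> 1. Draw two independent samples of size $n$ and sort each. For every window, compute $\hat S_1$ from the first sample and $\hat S_2$ from the second.
> 2. *Keep* window $(m,j)$ if $m\le(j/\delta)^4$ or $\hat S_1(m,j)\ge0$.
> 3. For each kept window $(m,j)$, let its *rank* $R$ be the number of kept windows $(m',j)$ with $m'\ge m$. Put $u=\frac1m\log(j^2R^2/\delta)$.
> 4. Output HEAVY if $\hat S_2(m,j)\ge2\sqrt u+u$ for some kept window. Otherwise output LIGHT.

The *single-size test* with bucket size $m$ replaces step 2 by keeping exactly the windows of that size. All ranks are then $1$, and the first sample is not needed.

**Theorem 4.2.** *Over all densities bounded by $\beta$, with no smoothness or monotonicity assumption, each of the following errs with probability at most $\delta$.*

1. *The single-size test with $n\rho/128<m\le n\rho/64$, if $n\ge C\beta^4\alpha^{-2}\rho^{-5}\log(1/\delta)$.*
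2. *Algorithm 1, if $n\ge C\beta^4\alpha^{-2}\rho^{-5}\log\big(\log_2(4/\rho)/\delta\big)$.*

The hardness theorem of [ABRR23] rules out testing when there is no smoothness and the decline may be scattered over many intervals. Theorem 4.2 shows that contiguity alone restores testability. Smoothness also restores it.

**Corollary 4.3.** *Let $f$ be well-behaved with $b_2<\infty$ and $a\sigma^2\le1$. Suppose that $H'\le-\alpha$ on a measurable set of mass at least $\rho$. If $n\ge Cb_2^3(a\sigma)^{-5}\log(b_2/(a\delta))$, then Algorithm 1 outputs HEAVY with probability at least $1-\delta$.*

**Proof overview.** The proof has four parts, given in full in Appendix B.

*Part 1/4: Light tails are accepted.* The thresholds depend only on the first sample, so Lemmas 3.4 and 3.5(1) and a union bound apply.

*Part 2/4: Some window sees the ramp.* A window with $m\asymp nv$ and $j=O(s/v)$ lies inside the ramp and has $\hat S_2=\Omega(\Delta)$.

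*Part 3/4: That window is kept and has small rank.* By Lemma 3.5(3), each large kept window ahead of it lowers $\log f$ by $\Omega(1/j)$. Parts 2 and 3 together give the following guarantee.

**Proposition 4.4.** *Let $f$ have an $(s,v,\Delta)$-ramp at $x_0$, and put $R^*=\log_2(4/s)$. If $f$ is non-increasing and at most $\beta$, one may instead put $R^*=\beta/f(x_0)$. Algorithm 1 outputs HEAVY with probability at least $1-\delta$ whenever*
$$n\ge\frac{C}{v\Delta^2}\log\frac{R^*s}{v\delta}. \tag{4}$$
*The same holds with $R^*=1$ for the single-size test with $nv/32<m\le nv/16$.*

*Part 4/4: The ramps are strong enough.* We substitute Lemmas 3.2 and 3.3 into (4). The worst case is $s\asymp\sigma$ and $\kappa\asymp1$.

## 5 Hardness Result

**High-level idea.** A slope of $-\alpha$ is hardest to see where the hazard rate is large, which means far into the tail with the density still close to $\beta$. Our light-tailed distribution is therefore uniform until only mass $\Theta(\sigma)$ remains. It then has a stretch of constant hazard rate. We hide a smooth bump of mass $\Theta(w)$ at one of $\Theta(\sigma/w)$ places in this stretch. The bump is added to the quantile function, so the density elsewhere is unchanged.

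**Theorem 5.1.** *There are absolute constants $C_0,c_0,c>0$ with the following property. Let $\rho\le1/2$, $b_1,b_2\in[C_0,\infty]$ and $a\sigma^2\le c_0$. Every tester for well-behaved distributions with error probability at most $\delta$ needs at least $cN$ samples, even if it knows all the parameters.*

Taking $B_1=B_2=\infty$ shows that Theorem 4.2(1) is optimal as well. The condition on $a\sigma^2$ is within a constant factor of the point beyond which $O(\log(1/\delta))$ samples suffice. We do not claim optimality outside the stated range.

Without monotonicity, the density can return to order $\beta$ at every dyadic tail level. A bump can then be hidden at any of these levels, which forces the extra factor in Theorem 4.2(2).

**Theorem 5.2.** *For every $\rho_0>0$ and all sufficiently large $n$, the following holds. Suppose a test on $n$ samples errs with probability at most $1/3$ on every light-tailed density bounded by $1$. Then it errs with probability more than $1/3$ on some $(\alpha,\rho)$-heavy-tailed density bounded by $1$ for which $\rho\le\rho_0$ and*
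$$n\ge c\,\alpha^{-2}\rho^{-5}\log\log(1/\rho).$$

Both theorems are proved in Appendix C.

## Appendix A: Test Statistic Analysis

### A.1 Proof of Lemma 3.2

Clearly $s\ge\rho$. On $[x_0,x_1]$ both $H$ and $\bar F$ decrease, so $f=H\bar F\le f(x_0)$ there. Hence $x_1-x_0\ge\rho/f(x_0)$, and
$$\frac{f(x_0)}s=H(x_0)\ge\alpha(x_1-x_0)\ge\frac{\alpha\rho}{f(x_0)}.$$
This rearranges to $as\rho\kappa^2\le1$.

On the initial subinterval of mass $\rho/4$, we have $H>0$ and $\bar F\ge3s/4$. So $S\ge\frac34as\kappa^2$ there, which exceeds the required $\Delta/v=\frac12as\kappa^2$. ∎

### A.2 Proof of Lemma 3.3

Take $\beta=1$. Then $L$ is non-decreasing and at least $1$. Put $M(y)=(1-y)L(y)=1/H(F^{-1}(y))$. At $x=F^{-1}(y)$,
$$S(x)=\frac{M'(y)}{M(y)},\qquad M'(y)=(1-y)L'(y)-L(y)=-H'(x)(1-y)^2L(y)^3. \tag{5}$$
Let $y_0=1-s$, $p=L'(y_0)$ and $q=M'(y_0)$. Since $L(y_0)=\kappa$, equation (5) gives
$$q=sp-\kappa\ge as^2\kappa^3,\qquad p\ge\frac\kappa s+as\kappa^3\ge2\sqrt a\,\kappa^2. \tag{6}$$
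As $p\le b_1$, we get $s\ge1/b_1$ and $a\le b_1^2$. The remaining claims need proof only when $b_2<\infty$.

Suppose $s<1/3$, and let $d=\min\{y_0,p/b_2\}$. Since $L'$ is $b_2$-Lipschitz,
$$\kappa\ge L(y_0)-L(y_0-d)\ge pd-b_2d^2/2\ge pd/2.$$
So $d\le2\kappa/p\le2s<y_0$. This forces $d=p/b_2$, and therefore $p^2\le2b_2\kappa$. Inserting the bounds $p\ge\kappa/s$, $p\ge as\kappa^3$ and $p\ge2\sqrt a\kappa^2$ from (6) gives, respectively,
$$s^2\ge\frac1{2b_2},\qquad a^2s^2\kappa^2\le2b_2,\qquad a\le b_2.$$
If instead $s\ge1/3$, then $s\ge1/(3\sqrt{b_2})$ because $b_2\ge1$. This proves items 1 and 2.

For item 3, let $0\le t\le v$. Then $y_0+t\le1-\zeta$, $t\le s/80$ and $b_2t\le as/80$. Item 1 also gives $1/s\le9sb_2$. Thus
$$\begin{aligned}M'(y_0+t)&\ge(s-t)(p-b_2t)-(\kappa+pt+b_2t^2/2)\\&\ge q-t(2p+sb_2)\\&=q\Big(1-\frac{2t}s\Big)-t\Big(\frac{2\kappa}s+sb_2\Big)\\&\ge\frac{39}{40}q-19\kappa sb_2t\ \ge\ \frac{39}{40}q-\frac{19}{80}as^2\kappa\ \ge\ \frac q2.\end{aligned}$$
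In the other direction, $M'(y_0+t)\le s(p+b_2t)-\kappa=q+sb_2t\le2q$. Hence $M(y_0+t)\le s\kappa+2qv$. By (5) and (6), throughout the interval,
$$vS\ge\frac{qv/2}{s\kappa+2qv}\ge\frac1{2/(asv\kappa^2)+4}\ge\frac16\min\{1,asv\kappa^2\}.\qquad∎$$

### A.3 Proof of Lemma 3.4

We have $\xi=\log(\Gamma/\Gamma')$, where $\Gamma$ and $\Gamma'$ are independent sums of $m$ standard exponentials. So $\xi$ is symmetric. For $t>0$, take $\theta=(1-e^{-t})/2$. Then
$$\Pr[\xi\ge t]\le\mathbf E\,e^{\theta(\Gamma-e^t\Gamma')}=\big((1-\theta)(1+\theta e^t)\big)^{-m}=\cosh(t/2)^{-2m}.$$
The right side equals $e^{-mu}$ at $t=u+2\log(1+\sqrt{1-e^{-u}})$, and this $t$ is at most $u+2\sqrt u$. The second bound follows by taking $u=t^2/9\le1$. Finally, $\Pr[\Gamma<m/2]\le e^{m/2}\,\mathbf Ee^{-\Gamma}=e^{m/2}2^{-m}\le e^{-m/8}$. ∎

### A.4 Proof of Lemma 3.5

Bucket $j+2$ lies to the left of bucket $j$, and $H_{m,j+2}$ and $H_{m,j}$ are averages of $H$ over these buckets. This gives item 1.

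On a ramp, $H$ is decreasing and $\log H+(\Delta/v)F$ is non-increasing. Therefore
$$\tilde S\ge\log\frac{H(Z_{(j+2)m})}{H(Z_{(j+1)m})}\ge\frac\Delta v\big(U_{(j+2)m}-U_{(j+1)m}\big)\ge\frac\Delta v\,U_{(j+1)m}\log\frac{U_{(j+2)m}}{U_{(j+1)m}}.$$
Item 2 follows from (3) and $U_{(j+1)m}\ge s-v\ge3s/4$.

If $f$ is non-increasing, then
$$H_{m,j+2}\le\frac{f(Z_{(j+3)m})}{U_{(j+2)m}},\qquad H_{m,j}\ge\frac{f(Z_{jm})}{U_{(j+1)m}}.$$
Item 3 follows from (3) and $2(j+2)\le4j$. ∎

## Appendix B: Proof of Main Theorem

There are at most $2n$ windows. After sorting, prefix sums give each statistic in constant time, and one pass over decreasing $m$ gives the ranks. This proves the bound on the running time.

### Part 1/4: Light tails are accepted

Condition on the first sample. This fixes the kept windows and their thresholds. By Lemmas 3.5(1) and 3.4, a kept window crosses its threshold with probability at most $\delta/(j^2R^2)$. Each pair $(j,R)$ occurs at most once. So the error probability is at most
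$$\delta\sum_{j\ge3}j^{-2}\sum_{R\ge1}R^{-2}<\delta.$$
The same argument covers the single-size test.

### Part 2/4: Some window sees the ramp

This part and the next prove Proposition 4.4. Let $I=[x_0,x_0']$ be the ramp, and put
$$\Lambda=\log\frac{R^*s}{v\delta}\ge\log12,\qquad J=\frac{40s}v.$$
Let $m$ be the power of two in $(nv/32,\,nv/16]$. By (4), $m\Delta^2\ge C\Lambda/32$.

In sample $h\in\{1,2\}$, let $K_h^-$ count the points greater than $x_0'$, and let $K_h^+$ count the points at least $x_0$. In that sample, $Z_i\in I$ exactly when $K_h^-<i\le K_h^+$.

We use four events, each failing with probability at most $\delta/4$ when $C$ is large. The first two are:

- $\mathcal E_1$: in both samples, $K_h^-\ge5ns/8$, $K_h^+\le5ns/4$ and $K_h^+-K_h^-\ge nv/2$. These counts are binomial with means $n(s-v)\ge3ns/4$, $ns$ and $nv$. By Chernoff bounds, $\mathcal E_1$ fails with probability at most $6e^{-nv/24}$.
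- $\mathcal E_2$: in both samples, every window $(m,j')$ with $j'\le J$ is regular and has $|\xi|\le\Delta/240$. By Lemma 3.4, $\mathcal E_2$ fails with probability at most $6Je^{-cm\Delta^2}$.

Set $j=\lfloor K_2^-/m\rfloor+3$, which depends only on the second sample. On $\mathcal E_1$, since $nv/2\ge8m$,
$$K_2^-+2m<jm,\qquad(j+3)m\le K_2^+-2m. \tag{7}$$
It follows that $(m,j)$ is a window, and that
$$jm>5ns/8,\qquad 40\le j\le J-3. \tag{8}$$
By (7), this window lies in $I$ in the second sample. On $\mathcal E_1\cap\mathcal E_2$, Lemma 3.5(2) now gives
$$\hat S_2(m,j)\ge\frac{3\Delta}{320}-\frac\Delta{240}\ge\frac\Delta{240}. \tag{9}$$

### Part 3/4: That window is kept and has small rank

The other two events are:

- $\mathcal E_3$: if $m^2\ge4ns/\delta$, then $|K_1^\pm-K_2^\pm|\le2m$ for both signs. Each difference has mean zero and variance at most $2ns$. When the condition on $m$ holds, Chebyshev's inequality bounds the failure probability by $ns/m^2\le\delta/4$.
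- $\mathcal E_4$: if $j\ge40$, then in the first sample every window $(m',j)$ with $m'>(j/\delta)^4$ is regular and has $\xi\le1/(8j)$. To bound its failure probability, condition on $j$, which is independent of the first sample. By Lemma 3.4, each $m'$ fails with probability at most $2e^{-m'/(576j^2)}\le1152j^2/m'$. The sum over these powers of two is at most $2304\,\delta^4/j^2\le\delta/4$.

Assume from now on that all four events hold.

*The window is kept.* This is automatic if $m\le(j/\delta)^4$. Otherwise (8) gives $m\ge40j/\delta\ge25ns/(m\delta)$, so the condition in $\mathcal E_3$ holds. By $\mathcal E_3$ and (7), the window lies in $I$ in the first sample too. The argument for (9) then gives $\hat S_1(m,j)>0$.

*Its rank is small.* Every window $(m',j)$ has $m'\le n/j$. So (8) gives
$$R\le1+\log_2\frac n{jm}\le\log_2\frac4s.$$

Now suppose that $f$ is non-increasing and at most $\beta$, and let $\kappa=\beta/f(x_0)$. Consider a kept window $(m',j)$ with $m'>m$ and $m'>(j/\delta)^4$, viewed in the first sample. It has $\hat S_1\ge0$. By $\mathcal E_4$ and Lemma 3.5(3), $\log f$ falls by at least $1/(8j)$ across it. It also lies to the left of $x_0$, because
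$$jm'\ge2jm>5ns/4\ge K_1^+.$$
These windows have disjoint interiors, and $\log f$ falls by at most $\log\kappa$ on $[0,x_0]$. So there are at most $8j\log\kappa$ of them. Adding $(m,j)$ itself and the sizes up to $(j/\delta)^4$ gives
$$R\le2+4\log_2(j/\delta)+8j\log\kappa\le10J\kappa/\delta.$$

*Conclusion.* With either choice of $R^*$, we have $R\le10JR^*/\delta$. Hence $\log(j^2R^2/\delta)=O(\Lambda)$ and $u=O(\Delta^2/C)$. For large $C$, the threshold $2\sqrt u+u$ is below $\Delta/240$. By (9), the output is HEAVY.

In the single-size test, the window is kept with $R=1$, so the same conclusion follows from Part 2 alone. This proves Proposition 4.4. ∎

### Part 4/4: The ramps are strong enough

Let $x_0$ be the left endpoint of the heavy interval, and put $s=\bar F(x_0)$ and $\kappa=\beta/f(x_0)$.

**Proof of Theorem 4.1.** We have $s\ge\rho\ge2\zeta$. So Lemma 3.3(1) gives $t:=s/\sigma\ge1/3$. It remains to find a ramp for which the right side of (4) is $O(N)$. In the first three cases we assume $a\sigma^2\le1$ and write $\lambda=\log(\sigma/(w\delta))\ge1$.

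*Case 1: $w=\rho$.* Use the ramp of Lemma 3.2 with $R^*=\kappa$. The right side of (4) is
$$O\Big(\frac{\lambda+\log(4\kappa t)}{t^2\kappa^4}\cdot\frac1{a^2\sigma^2w^3}\Big)=O(N).$$

*Case 2: $w=a\sigma/b_2$ and $s<1/3$.* Use the ramp of Lemma 3.3. Since $a\le b_2$, it has $v=tw/80$ and $s/v=80\sigma/w$. By Lemma 3.3(2), $asv\kappa^2=a^2s^2\kappa^2/(80b_2)\le1$. Thus $\Delta=t^2\kappa^2a\sigma w/480$. With $R^*=\kappa$, the right side of (4) is
$$O\Big(\frac{\lambda+\log(80\kappa)}{t^5\kappa^4}\cdot\frac1{a^2\sigma^2w^3}\Big)=O(N).$$

*Case 3: $w=a\sigma/b_2$ and $s\ge1/3$.* Use the same ramp with $R^*=\log_2(4/s)\le4$. Again $s/v=80\sigma/w$, and $v\ge w/240$. Since $a\sigma w\le a\sigma^2\le1$, we have $\Delta\ge a\sigma w/4320$. So the right side of (4) is $O(N)$.

*Case 4: $a\sigma^2>1$.* Lemma 3.2 gives $a\rho^2\le1$, and Lemma 3.3(1) gives $a/b_1^2\le1$. So $\sigma=b_2^{-1/2}$ and $a>b_2\ge1$. By Lemma 3.3(2), $s\ge1/3$. The ramp of Lemma 3.3 then has $v=s/80\ge1/240$ and $\Delta\ge1/4320$. With $R^*=\log_2(4/s)\le4$, the right side of (4) is $O(\log(1/\delta))$. ∎

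**Proof of Theorem 4.2.** Use the ramp of Lemma 3.2 and write $s=t\rho$ with $t\ge1$. The right side of (4) is
$$O\Big(\frac{\log(R^*/\delta)+\log(4t)}{t^2a^2\rho^5}\Big)=O\Big(\frac{\log(R^*/\delta)}{a^2\rho^5}\Big).$$
Take $R^*=1$ for item 1, and $R^*=\log_2(4/s)\le\log_2(4/\rho)$ for item 2. Part 1 handles light-tailed inputs. ∎

**Proof of Corollary 4.3.** The set $\{\bar F<\rho/2\}$ has mass $\rho/2$. So some $x_0$ has $H'(x_0)\le-\alpha$ and $s\ge\rho/2\ge2\zeta$. Lemma 3.3(1) again gives $s\ge\sigma/3$. Cases 2 and 3 used nothing else about the heavy interval, so they apply with $w$ replaced by $a\sigma/b_2$. ∎

## Appendix C: Proofs of the Hardness Results

Throughout, $\beta=1$. We specify a distribution by a positive function $L$ on $[0,1)$. Its quantile function is $Q(y)=\int_0^yL$, and its density is $f=1/(L\circ Q^{-1})$.

### C.1 Indistinguishability

The following is a standard second-moment bound.

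**Lemma C.1.** *Let $f_0,\dots,f_\ell$ be densities, and let $I_1,\dots,I_\ell$ be disjoint intervals on which $f_0>0$. Suppose that $f_i=f_0$ outside $I_i$ and $\int_{I_i}(f_i-f_0)^2/f_0\le\chi$ for each $i\ge1$. Suppose a test on $n$ samples outputs HEAVY with probability at most $\delta$ under $f_0$, and at least $1-\delta$ under every other $f_i$. Then $n\chi\ge\frac19\log(1+\ell/\delta)$.*

*Proof.* Let $V=\frac1\ell\sum_{i=1}^\ell\prod_{t=1}^nf_i(X_t)/f_0(X_t)$. The integral $\int f_if_{i'}/f_0$ equals $1$ for $i\ne i'$, and is at most $1+\chi$ for $i=i'$. So under $f_0$ we have $\mathbf EV=1$ and $\operatorname{Var}V\le(e^{n\chi}-1)/\ell$.

Let $\varphi\in[0,1]$ be the probability of HEAVY given the sample. By Cauchy–Schwarz,
$$\tfrac13\le1-2\delta\le\mathbf E[\varphi(V-1)]\le\sqrt{\delta\operatorname{Var}V}.$$
Hence $n\chi\ge\log(1+\ell/(9\delta))\ge\frac19\log(1+\ell/\delta)$, where the last step uses concavity. ∎

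### C.2 Construction of a Bump

Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\psi(z)=(1-z)^2/2$ on $[1/6,5/6]$. Let $D\ge1$ bound $|\psi|$, $|\psi'|$, $|\psi''|$ and $|\psi'''|$.

**Lemma C.2.** *Let $0<r\le1$ and $ar^2\le1/(2000D)$. Let $Y=(y_1,y_1+W)\subseteq(1-r,\,1-r/4)$. Suppose that on $Y$ the function $(1-y)L_0(y)$ is constant and $1\le L_0\le8$. Put*
$$Q(y)=Q_0(y)+\epsilon W\psi\Big(\frac{y-y_1}W\Big),\qquad\epsilon=1000\,arW,\qquad L=Q'.$$
*Then $Q$ is the quantile function of a density $f$ that equals $f_0$ outside $Q_0(Y)$. Moreover:*

1. *On $Y$, we have $|L-L_0|\le\frac12$, $0<L'\le L_0'+\frac1{2r}$ and $|L''-L_0''|\le1000Dar/W$.*
2. *The density $f$ is $(a,2W/3)$-heavy-tailed.*
3. *We have $\int_{Q_0(Y)}(f-f_0)^2/f_0\le C_1a^2r^2W^3$, for an absolute constant $C_1$.*

*Proof.* The hypotheses give $D\epsilon/W\le1/(2r)$ and $W\le3r/4$, so $D\epsilon\le1/2$. The perturbations of $L_0$, $L_0'$ and $L_0''$ are at most $D\epsilon$, $D\epsilon/W$ and $D\epsilon/W^2$. On $Y$, we have $L_0'=L_0/(1-y)\in[1/r,32/r]$. This proves item 1. In particular $L>0$, so $Q$ is a quantile function. It agrees with $Q_0$ outside $Y$, and $Q(Y)=Q_0(Y)$.

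On the middle two thirds of $Y$, we have $\psi''=1$ and $\psi'\le0$. Since $(1-y)L_0'=L_0$, it follows that $(1-y)L'-L\ge\epsilon(1-y)/W$ there. By (5) and $L\le9$,
$$-H'\ge\frac\epsilon{W(1-y)L^3}\ge\frac\epsilon{729\,rW}>a.$$
This proves item 2.

For item 3, write $x=Q_0(y)=Q(y')$ with $y,y'\in Y$. Since $L_0\ge1$,
$$|y-y'|\le|Q_0(y)-Q_0(y')|=|Q(y')-Q_0(y')|\le D\epsilon W.$$
Therefore $|L_0(y)-L(y')|\le32D\epsilon W/r+D\epsilon\le25D\epsilon$. As $L\ge1/2$,
$$\Big|\frac{f(x)}{f_0(x)}-1\Big|=\frac{|L_0(y)-L(y')|}{L(y')}\le50D\epsilon.$$
The interval $Q_0(Y)$ has $f_0$-mass $W$, so the integral is at most $(50D\epsilon)^2W$. ∎

### C.3 Proof of Theorem 5.1

**The light-tailed distribution.** Fix a smooth $\omega_0:\mathbb R\to[0,1]$ that equals $1$ on $[1/4,1]$ and vanishes outside $[1/8,2]$. Given $r\in(0,1]$, choose a smooth $\omega_1:(0,1]\to[0,1]$ that equals $1$ near $0$ and vanishes on $[\min\{\zeta,r/8\},1]$. Its only role is to make the support unbounded. Put
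$$\omega(s)=\omega_0(s/r)+\omega_1(s)\in[0,1],\qquad L_0(y)=\exp\int_{1-y}^1\frac{\omega(t)}t\,dt.$$
The function $L_0$ is smooth and non-decreasing, with $L_0(0)=1$. Near $y=1$ it is a constant multiple of $1/(1-y)$. So $f_0$ is smooth, positive, non-increasing and at most $1$ on $[0,\infty)$.

Write $s=1-y$. The $y$-derivative of $\log(sL_0)$ is $(\omega(s)-1)/s\le0$. Since $sL_0$ is the reciprocal of the hazard rate, $f_0$ is light-tailed. For $s\in[r/4,r]$, the product $sL_0$ is constant and $L_0\le\exp\int_{r/4}^{2r}dt/t=8$.

On $[0,1-\zeta]$, we have $\omega(s)=\omega_0(s/r)$ and $L_0\le16$. Also
$$L_0'=\frac{\omega L_0}s,\qquad L_0''=\frac{(\omega^2+\omega-s\omega')L_0}{s^2},$$
and on this range both vanish unless $r/8\le s\le2r$. So $L_0'\le C_2/r$ and $|L_0''|\le C_2/r^2$ there, for an absolute constant $C_2\ge1$.

**Choice of parameters.** Let $A=2C_2$ and $C_0=A^2$, and put
$$r=\min\{1,A\sigma\},\qquad W=\max\Big\{\frac{3\rho}2,\frac{2000Dar}{b_2}\Big\}.$$
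The hypotheses give
$$\sigma\le r\le A\sigma,\qquad r\ge\max\{2\rho,\ A/b_1,\ A/\sqrt{b_2}\},\qquad W=\Theta(w).$$
Moreover, $ar^2\le A^2c_0$ and $a/b_2\le a\sigma^2\le c_0$. For small $c_0$, it follows that $ar^2\le1/(2000D)$ and $W\le3r/4$.

**The heavy-tailed distributions.** Place $\ell=\lfloor3r/(4W)\rfloor\ge1$ disjoint open intervals of length $W$ in $(1-r,1-r/4)$. Note that $\ell=\Omega(\sigma/w)$. Applying Lemma C.2 to each interval gives densities $f_1,\dots,f_\ell$. They are $(a,\rho)$-heavy-tailed, since $2W/3\ge\rho$.

Each $L_i$ is smooth and non-decreasing, with $L_i(0)=1$. On $[0,1-\zeta]$,
$$0\le L_i'\le\frac{C_2+1}r\le b_1,\qquad|L_i''|\le\frac{C_2}{r^2}+\frac{1000Dar}W\le b_2.$$
So $f_0,\dots,f_\ell$ are all well-behaved.

Lemma C.1, with $\chi=C_1a^2r^2W^3=O(a^2\sigma^2w^3)$, now gives
$$n\ge\frac{\log(1+\ell/\delta)}{9\chi}=\Omega\Big(\frac1{a^2\sigma^2w^3}\log\frac\sigma{w\delta}\Big).\qquad∎$$

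### C.4 Proof of Theorem 5.2

Choose an integer $\ell\ge3$ with $2^{-\ell}\le\rho_0$, and let $r_i=2^{-i}$. For $0\le i\le2\ell$, define
$$L_0(y)=\frac{2r_i}{1-y}\qquad\text{when }\ r_i/2<1-y\le r_i,$$
and continue the formula for $i=2\ell$ up to $y=1$. The hazard rate on piece $i$ is $1/(2r_i)$, so $f_0$ is light-tailed. Also $L_0\ge2$ everywhere, and $L_0\le4$ on each interval $Y_i=(1-r_i,\,1-r_i/2)$.

Let $c_1=1/(279\,C_1)$. For $\ell<i\le2\ell$, put $\rho_i=r_i/3$ and define $\alpha_i>0$ by
$$n\alpha_i^2\rho_i^5=c_1\log\ell.$$
For large $n$, Lemma C.2 applies to $Y_i$ with $r=r_i$, $W=r_i/2$ and $a=\alpha_i$. It gives an $(\alpha_i,\rho_i)$-heavy-tailed density $f_i$. This density is bounded by $1$, because $L_i\ge3/2$.

The bound in Lemma C.2(3) is $C_1\alpha_i^2r_i^5/8\le31C_1\alpha_i^2\rho_i^5$. So we may take $\chi$ with
$$n\chi\le\tfrac19\log\ell<\tfrac19\log(1+3\ell).$$
By Lemma C.1 with $\delta=1/3$, the test errs with probability more than $1/3$ on some $f_i$ with $\ell<i\le2\ell$.

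Finally, $\rho_i\le\rho_0$, and
$$\log\log(1/\rho_i)\le\log(\log3+2\ell\log2)\le2\log\ell.$$
Hence $n\ge\frac{c_1}2\,\alpha_i^{-2}\rho_i^{-5}\log\log(1/\rho_i)$. ∎
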